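# Two Difference Gradients Are Necessary and Sufficient for Total Variation Diminishing Linear Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** The average of the forward and backward difference total variations of a planar image equals the total variation of its piecewise linear interpolant. We ask which isotropic difference schemes on $\mathbb Z^d$, $d\ge2$, equal or dominate the total variation of a linear, shift-invariant reconstruction whose kernel has integral one and a finite first moment. We show that a scheme with one gradient per pixel never does, whatever its stencil. The forward-backward average dominates in every dimension, for a suitable positive, rapidly decreasing kernel of unbounded support. By contrast, writing the reconstructed gradient as an average of difference gradients requires at least $d$ of them. For compactly supported kernels that reproduce slopes, equality also requires at least $d$ gradients. With two gradients in the plane, it holds only for linear splines on a three-direction mesh, up to a shift and a prefilter.

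## 1 Introduction

The Rudin-Osher-Fatemi (ROF) model [11] restores an image $f$ by minimizing
$$E(U)=\mathrm{TV}(U)+\frac1{2\lambda}\int (U-f)^2dx, \tag{1.1}$$
where $\mathrm{TV}$ is the isotropic total variation. In computations, $U$ becomes an array $u$ of pixel values, and $\mathrm{TV}$ becomes a sum $J(u)$ of Euclidean norms of finite differences. To compare the two minima one has to turn $u$ back into a function $Ru$, ideally in such a way that
$$\mathrm{TV}(Ru)\le J(u)\qquad\text{for all }u. \tag{1.2}$$

The error analyses in [8,13] treat central differences and the forward differences of [5] without (1.2). They smooth the image over many pixels and accept a consistency error. Caillaud and Chambolle [4] studied how the error of forward differences depends on the orientation of an edge. In the opposite direction, from functions to discrete objects, variation diminishing operators are known for the anisotropic total variation [3] and for Crouzeix-Raviart elements [6]. Abergel and Moisan [1] start from a reconstruction and approximate its total variation by quadrature.

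The work closest to ours is that of Lai and Matamba Messi [9]. For the sake of their convergence proof, they give up forward differences in favor of
$$J_\pm(u)=\frac12\sum_k\big(|\nabla_+u(k)|+|\nabla_-u(k)|\big). \tag{1.3}$$
In the plane, $J_\pm(u)$ is exactly the total variation of the linear spline interpolating $u$ on a type I triangulation. Was the second gradient really needed, or would a better stencil or reconstruction have done as well? Are there other identities of this kind? And what happens in dimension $d$, where the interpolant on the Kuhn triangulation calls for $d!$ gradients per pixel and the multilinear interpolant for $2^d$? To our knowledge these questions have not been studied.

We prove the following for $d\geq2$ and for linear, shift-invariant reconstructions whose kernel has integral one and a finite first moment.

**(1)** Inequality (1.2) forces an algebraic condition on the scheme, which we call *balance* (Theorem 1). No scheme with a single gradient is balanced (Corollary 1).

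**(2)** A uniform version of balance is sufficient (Theorem 2). This gives an exact criterion for all averages of one-sided gradients and for all nondegenerate schemes (Corollary 2). In particular, $J_\pm$ admits (1.2) in every dimension. The kernel decreases rapidly, but it neither interpolates nor has compact support.

**(3)** For periodic data in $BV\cap L^\infty$, the discrete ROF minimum based on $J_\pm$ therefore lies at most $O(h)$ below the continuous one, in every dimension (Corollary 3).

**(4)** For compactly supported kernels that reproduce slopes, equality in (1.2) needs at least $d$ gradients. With two gradients, the identity of [9] is the only one, up to a change of lattice basis, a shift and a prefilter (Theorem 3).

## 2 Preliminaries and Notations

In this section we define the schemes and the reconstructions, and introduce the balance condition.

### 2.1 Basic notations

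Throughout, $d\ge2$. For a unit vector $\nu\in\mathbb R^d$, let $P_\nu=I-\nu\nu^T$. The mean value of a periodic function $F$ is written $\langle F\rangle$.

A *difference gradient* is an operator
$$Du(k)=\sum_{a\in\mathbb Z^d}c_a\,u(k+a),$$
with finitely many nonzero $c_a\in\mathbb R^d$, that returns the exact gradient of every affine function. The same formula lets $D$ act on functions on $\mathbb R^d$. Its *symbol* is
$$p(\xi)=\sum_a c_ae^{a\cdot\xi}=\xi+Q(\xi)+O(|\xi|^3),\qquad \xi\in\mathbb C^d,$$
where $Q$ is a vector-valued quadratic form. The symbol is $2\pi i\mathbb Z^d$-periodic.

### 2.2 Schemes and reconstructions

A *scheme with $n$ gradients* is a functional
$$J(u)=\sum_{j=1}^n\theta_j\sum_{k\in\mathbb Z^d}|D_ju(k)|,\qquad \theta_j>0,\quad\sum_j\theta_j=1, \tag{2.1}$$
where the $D_j$ are difference gradients with symbols $p_j$ and quadratic terms $Q_j$. Gradients that are lattice shifts of one another are merged. A bar denotes the weighted average, as in $\bar p=\sum_j\theta_jp_j$.

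A *kernel* is a real function $\phi$ with $\int\phi=1$ and $\int(1+|x|)|\phi|<\infty$. It defines the reconstruction
$$R_\phi u(x)=\sum_k u(k)\phi(x-k).$$
Note that $D_jR_\phi u=R_\phi D_ju$.

We call $\phi$ *diminishing* for $J$ if $\mathrm{TV}(R_\phi u)\le J(u)$ for all finitely supported $u$. We call it *exact* if equality holds for all such $u$, the support of $\phi$ is compact, and $\phi$ reproduces slopes, that is, $\nabla R_\phi\ell=\nabla\ell$ for every affine $\ell$.

### 2.3 Balanced schemes

The gradient of a function of $\nu\cdot x$ is parallel to $\nu$, but its difference gradient need not be. The deviation has the symbol
$$q_{j,\nu}(\zeta)=P_\nu\, p_j(\zeta\nu)=\zeta^2P_\nu Q_j(\nu)+O(\zeta^3),\qquad\zeta\in\mathbb C .$$
We say that $J$ is *balanced* if for each $\nu$ there are matrix-valued functions $B_{j,\nu}$, holomorphic near $0$, such that
$$\bar q_\nu(\zeta)=\zeta\sum_jB_{j,\nu}(\zeta)\,q_{j,\nu}(\zeta). \tag{2.2}$$
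Equivalently, for each $\nu$, either all $q_{j,\nu}$ vanish identically or their lowest order terms cancel in the average. We say that $J$ is *uniformly balanced* if the $B_{j,\nu}$ can be taken holomorphic and bounded on a disc about $0$, with radius and bound independent of $\nu$.

Every balanced scheme satisfies
$$P_\nu\bar Q(\nu)=0\qquad\text{for all }\nu. \tag{2.3}$$
This says $\xi_l\bar Q_i=\xi_i\bar Q_l$ for all $i,l$, so that $\bar Q(\xi)=(b\cdot\xi)\xi$ for some $b\in\mathbb R^d$.

We single out two classes of schemes. We call $J$ *nondegenerate* if for every $\nu$ some $P_\nu Q_j(\nu)$ is nonzero. For $\sigma\in\{\pm1\}^d$, the *one-sided gradient* $\nabla_\sigma$ has components $\sigma_i\big(u(k+\sigma_ie_i)-u(k)\big)$.

**Lemma 1** *(a) A nondegenerate scheme satisfying (2.3) is uniformly balanced.*

*(b) If $D_j=\nabla_{\sigma^j}$ for all $j$, then (2.3) is equivalent to $\bar\sigma=0$, and it implies uniform balance.*

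*Proof* (a) By compactness, for each $\nu$ some component of some $q_{j,\nu}/\zeta^2$ is bounded away from zero on a disc, with radius and bound independent of $\nu$. Divide the holomorphic function $\bar q_\nu/\zeta^3$ by this component.

(b) Here $\bar Q_i(\xi)=\bar\sigma_i\xi_i^2/2$, which gives the equivalence. If $\bar\sigma=0$, then $\bar p_i(\xi)=\sinh\xi_i$. Put
$$F(y)=\frac{e^y-1}y,\qquad S(y)=\frac{\sinh y}y,\qquad y_i=\sigma^1_i\nu_i\zeta .$$
Writing $(\nu\wedge w)_{il}=\nu_iw_l-\nu_lw_i$, we have
$$(\nu\wedge p_1(\zeta\nu))_{il}=\zeta\nu_i\nu_l\big(F(y_l)-F(y_i)\big),\qquad(\nu\wedge \bar p(\zeta\nu))_{il}=\zeta\nu_i\nu_l\big(S(y_l)-S(y_i)\big).$$
Since $F'(0)=1/2$ and $S'(0)=0$, the quotient $(S(y)-S(y'))/(F(y)-F(y'))$ is holomorphic near $(0,0)$ and vanishes there. The second expression is thus the first one multiplied by $\zeta$ and by a holomorphic function that is uniformly bounded on a fixed disc. This gives (2.2), because $\nu\wedge w=\nu\wedge P_\nu w$ and $(P_\nu w)_l=\sum_i\nu_i(\nu\wedge w)_{il}$. □

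### 2.4 The limits of convexity

For the piecewise linear and multilinear interpolants, (1.2) follows by the triangle inequality from a formula
$$\nabla R_\phi u=\sum_jR_{m_j}(D_ju) \tag{2.4}$$
with $m_j\ge0$ and $\int m_j=\theta_j$. The next lemma shows that no such formula exists for $J_\pm$ when $d\ge3$.

**Lemma 2** *If a kernel $\phi$ satisfies (2.4) with scalar functions $m_j\in L^1$, then $p_1(\xi),\dots,p_n(\xi)$ span $\mathbb C^d$ for some $\xi$. In particular, $n\ge d$.*

*Proof* Take for $u$ a unit impulse. The Fourier transform gives $i\omega\hat\phi(\omega)=\sum_j\hat m_j(\omega)p_j(i\omega)$. Choose $\Pi=p_{j_1}\wedge\dots\wedge p_{j_r}\not\equiv0$ with $r$ maximal. As $\hat\phi(0)=1$, we get $\xi\wedge\Pi(\xi)=0$ for small imaginary $\xi$, hence for all $\xi$. Replacing $\xi$ by $\xi+2\pi ie_l$ yields $e_l\wedge\Pi\equiv0$ for every $l$. Hence $r=d$. □

## 3 A necessary condition

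In this section we assume that $\phi$ is diminishing for $J$, and we test the inequality on perturbations of a linear function.

**Lemma 3** *If $|\nu|=1$ and $w$ is smooth and periodic with respect to some lattice of full rank, then*
$$\langle|\nu+\phi*\nabla w|\rangle\le\sum_j\theta_j\langle|\nu+D_jw|\rangle. \tag{3.1}$$

*Proof* For $U\in C_c^\infty$, put $u_y(k)=U(k+y)$. Then $\phi*U=\int_{[0,1)^d}(R_\phi u_y)(\cdot-y)\,dy$, and therefore
$$\int|\phi*\nabla U|\le\int_{[0,1)^d}J(u_y)\,dy=\sum_j\theta_j\int|D_jU|.$$
Apply this to $U(x)=N\Psi(x/N)+\chi(x/N)w(x)$, where $\Psi\in C_c^\infty$ equals $\nu\cdot x$ on the unit ball $B$ and $\chi\in C_c^\infty(B)$. Up to errors $O(N^{d-1})$ in $L^1$,
$$\phi*\nabla U=\nabla\Psi(x/N)+\chi(x/N)\,\phi*\nabla w,\qquad D_jU=\nabla\Psi(x/N)+\chi(x/N)D_jw .$$
Dividing by $N^d$ and letting $N\to\infty$ gives
$$\int\langle|\nabla\Psi(y)+\chi(y)\,\phi*\nabla w|\rangle\, dy\le\sum_j\theta_j\int\langle|\nabla\Psi(y)+\chi(y)D_jw|\rangle\, dy.$$
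The contributions from outside $B$ cancel. Now let $\chi$ increase to $1$ on $B$. □

A single test function will suffice:
$$v(t,s)=\cos t+\cos(t+s)+\cos(2t+s).$$
Direct computation gives
$$\langle v_s^2v_{tt}\rangle=-\frac12,\qquad|\langle v_s\,\partial_t^rv\rangle|=\frac{2^r+1}2\ \ (r\text{ odd}),\qquad|\langle v_sv_t\,\partial_t^rv\rangle|=\frac{2^r-4}4\ \ (r\ge2\text{ even}). \tag{3.2}$$

**Lemma 4** *Condition (2.3) holds.*

*Proof* Let $\nu,\tau$ be orthonormal and let $\eta\ne0$ be small. Put $V(x)=v(\nu\cdot x,\tau\cdot x)$ and $w(x)=\eta V(\varepsilon x)/\varepsilon$. With $b=\int y\phi(y)dy$, we have, uniformly in $x$,
$$\phi*\nabla w=\eta\nabla V(\varepsilon x-\varepsilon b)+o(\varepsilon),\qquad D_jw=\eta\big(\nabla V+\varepsilon Q_j(\partial)V\big)(\varepsilon x)+O(\varepsilon^2).$$
The left side of (3.1) is thus $\langle|\nu+\eta\nabla V|\rangle+o(\varepsilon)$. Since $\varepsilon$ may have either sign, the term of order $\varepsilon$ on the right must vanish:
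$$\Big\langle\frac{\nu+\eta\nabla V}{|\nu+\eta\nabla V|}\cdot\bar Q(\partial)V\Big\rangle=0 .$$
Write $\bar Q(\cdot,\cdot)$ for the associated symmetric bilinear map. The coefficient of $\eta^2$ gives
$$\Big\langle\big(v_tv_s\tau+\tfrac12v_s^2\nu\big)\cdot\big(\bar Q(\nu,\nu)v_{tt}+2\bar Q(\nu,\tau)v_{ts}+\bar Q(\tau,\tau)v_{ss}\big)\Big\rangle=0 .$$
Integration by parts shows that $v_tv_sv_{tt}$, $v_tv_sv_{ss}$, $v_s^2v_{ts}$ and $v_s^2v_{ss}$ have mean zero, and that $2\langle v_tv_sv_{ts}\rangle=-\langle v_s^2v_{tt}\rangle$. By (3.2),
$$\nu\cdot\bar Q(\nu,\nu)=2\,\tau\cdot\bar Q(\nu,\tau)$$
for every orthonormal pair. This says that $\tau\cdot\bar Q(\nu,\nu)$ has derivative zero when the pair is rotated in its own plane. A rotation by $\pi$ changes the sign of this quantity, so it is zero. □

**Theorem 1** *A scheme that has a diminishing kernel is balanced.*

*Proof* Fix $\nu$ such that the $q_{j,\nu}$ do not all vanish identically. Write $q_{j,\nu}=\gamma_j\zeta^r+O(\zeta^{r+1})$ with some $\gamma_j\ne0$. We must show that $\bar\gamma=0$. For $r=2$ this is Lemma 4.

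Suppose that $r\ge3$ and $\bar\gamma\ne0$. Let $\tau=\bar\gamma/|\bar\gamma|$, which is orthogonal to $\nu$. For fixed $K\ne0$ and small $\eta\neq0$, take
$$w(x)=\frac\eta\varepsilon\,v(\varepsilon\,\nu\cdot x,\;K\varepsilon^r\tau\cdot x).$$
On each Fourier mode we use
$$p_j(i\alpha\varepsilon\nu+i\beta K\varepsilon^r\tau)=p_j(i\alpha\varepsilon\nu)+i\beta K\varepsilon^r\tau+O(\varepsilon^{r+1}).$$
As $\varepsilon\to0$, both $\nu\cdot D_jw$ and $\nu\cdot(\phi*\nabla w)$ equal $\eta v_t+o(1)$, while
$$P_\nu D_jw=\eta\varepsilon^{r-1}\big(Kv_s\tau+\gamma_j\partial_t^rv+o(1)\big),\qquad P_\nu(\phi*\nabla w)=\eta\varepsilon^{r-1}\big(Kv_s\tau+o(1)\big).$$
Each field $A$ whose norm appears in (3.1) satisfies $\langle\nu\cdot A\rangle=1$ and
$$|A|-\nu\cdot A=\frac{|P_\nu A|^2}{|A|+\nu\cdot A}.$$
Subtract $1$ from (3.1), divide by $\eta^2\varepsilon^{2r-2}/2$, and let $\varepsilon\to0$. We obtain
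$$\Big\langle\frac{K^2v_s^2}{1+\eta v_t}\Big\rangle\le\sum_j\theta_j\Big\langle\frac{|Kv_s\tau+\gamma_j\partial_t^rv|^2}{1+\eta v_t}\Big\rangle .$$
The terms in $K^2$ cancel. Since $K$ is arbitrary, the coefficient of $K$ must vanish. Hence $\langle v_s\partial_t^rv/(1+\eta v_t)\rangle=0$ for all small $\eta$, and so
$$\langle v_s\partial_t^rv\rangle=\langle v_sv_t\partial_t^rv\rangle=0 .$$
For $r\ge3$ this contradicts (3.2). □

**Corollary 1** *No scheme with one gradient has a diminishing kernel.*

*Proof* For $n=1$, balance forces $q_{1,\nu}\equiv0$ for all $\nu$. Thus $\xi\wedge p_1(\xi)=0$ on $\mathbb R^d$, hence on $\mathbb C^d$. By periodicity $e_l\wedge p_1\equiv0$ for every $l$. This gives $p_1\equiv0$, which is impossible. □

## 4 Construction of a diminishing kernel

In this section $J$ is uniformly balanced. Blurring lowers the variation by an amount that measures how much the directions of nearby difference gradients disagree. This quantity is a form of De Giorgi's excess (see [7]). We show that it dominates the consistency error, once a Jacobian term has been removed in the manner of the theory of null Lagrangians [2].

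### 4.1 The kernel

**Lemma 5** *For every small $\varepsilon>0$ there is a positive, even Schwartz kernel $\mu$ such that $R_\mu$ reproduces affine functions and*
$$|\partial^\alpha\mu|\le\varepsilon^{|\alpha|}\mu\qquad\text{for all multi-indices }\alpha. \tag{4.1}$$

*Proof* Let $\hat K$ be a real, even, compactly supported function of Gevrey order $3/2$ that equals $1$ on the unit ball. Such functions exist, and they satisfy $|K|+|\nabla K|\le Ce^{-c|x|^{2/3}}$ (see [10, Chapter 1]). Let $\psi$ be a dilate of $K^2$ whose Fourier transform is supported in the unit ball, and put $\mu_0=\psi*e^{-\sqrt{|x|}}$.

By subadditivity of $\sqrt{|x|}$, the function $\mu_0$ is comparable to $e^{-\sqrt{|x|}}$, and $|\partial_iK|*\mu_0\le A\mu_0$ for some $A$. Since $\mu_0=K*\mu_0$, induction gives $|\partial^\alpha\mu_0|\le A^{|\alpha|}\mu_0$. Let $\mu$ be the multiple of $\mu_0(\varepsilon x/A)$ with integral one. For small $\varepsilon$, $\hat\mu$ vanishes near $2\pi\mathbb Z^d\setminus\{0\}$, so Poisson summation gives the reproduction property. □

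### 4.2 Pointwise estimates

Recall that $\bar Q(\xi)=(b\cdot\xi)\xi$. Up to the end of the proof of Theorem 2 we multiply every $p_j$ by $e^{-b\cdot\xi}$. This preserves (2.2), and now
$$\bar p(\xi)=\xi+\rho(\xi),\qquad\rho(\xi)=O(|\xi|^3).$$
Let $u$ be finitely supported or periodic, and put $U(x)=R_\mu u(x+b)$. By (4.1), $\sup|\partial^\alpha U|\le\varepsilon^{|\alpha|}\sup|u|$. Hence, for small $\varepsilon$, functions holomorphic on a fixed polydisc about $0$ act on $U$ through their power series in $\partial$. Define
$$G_j=p_j(\partial)U=R_\mu D_ju,\qquad H=\rho(\partial)U,\qquad m=\sum_j\theta_jR_\mu|D_ju| .$$
Then $\nabla U=\bar G-H$ and $\int m=J(u)$. For periodic $u$, the integrals, $J$ and $\mathrm{TV}$ are taken over one period.

If $J(u)>0$, then $m>0$ everywhere and we put $z=\bar G/m$. Otherwise we put $z=0$. The field $z$ is smooth, with bounded derivatives, and $|z|\le1$. Let
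$$\delta=\sqrt{1-|z|^2}.$$

Fix a point $x$ and a unit vector $\nu$ with $z(x)=|z(x)|\nu$. The vector $\nu$ and the projection $P=P_\nu$ are frozen: they are never differentiated. We write
$$[F]=\sup_\alpha\varepsilon^{-|\alpha|}|\partial^\alpha F(x)|,\qquad \tilde q(\zeta)=\bar q_\nu(\zeta)/\zeta .$$
All brackets below are finite, and constants $C$ depend only on $J$.

If $f$ is holomorphic and bounded on a fixed polydisc and vanishes to order $r$ at $0$, Cauchy's estimates give $[f(\partial)F]\le C\varepsilon^r[F]$. For entire $f$ we also have
$$f(\xi)=\int_0^1f'(t\xi)\,dt\;\xi,\qquad f(\xi)-f((\nu\cdot\xi)\nu)=\int_0^1f'(\xi-tP\xi)\,dt\;P\xi .$$
Hence, for entire $f$ vanishing to order $r\ge1$,
$$[f(\partial)U]\le C\varepsilon^{r-1}[\nabla U],\qquad[f(\partial)U-f(\nu\partial_\nu)U]\le C\varepsilon^{r-1}[P\nabla U]. \tag{4.2}$$
We apply (4.2) only to functions that are locally bounded uniformly in $\nu$.

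**Lemma 6** *If $\varepsilon$ is small enough, then at the point $x$*
$$|\nabla z|\le C\varepsilon\delta,\qquad|\nu\cdot\partial_iz|\le2\varepsilon\delta^2, \tag{4.3}$$
$$[\nabla U]\le2m,\qquad[H]\le C\varepsilon^2m, \tag{4.4}$$
$$[P\nabla U]+[\tilde q(\partial_\nu)U]\le Cm\delta,\qquad[PH]\le C\varepsilon m\delta. \tag{4.5}$$

*Proof* Write $g=D_ju(k)$, and let $\sum'$ denote summation over $j,k$ with weights $\theta_j\mu(x-k)$. Then
$$\textstyle\sum'|g|=m,\qquad\sum'(|g|-\nu\cdot g)=m(1-|z|)\le m\delta^2 .$$
Since $|Pg|^2\le2|g|(|g|-\nu\cdot g)$, the Cauchy-Schwarz inequality gives $\sum'|Pg|\le\sqrt2\,m\delta$. By (4.1),
$$[\bar G]\le m,\qquad[PG_j]\le Cm\delta .$$
Next,
$$m\,\partial_iz=\sum_{j,k}\theta_j\,\partial_i\mu(x-k)\,(g-|g|z).$$
The part of this vector orthogonal to $\nu$ has norm at most $\varepsilon\sum'|Pg|$. Its component along $\nu$ has modulus at most
$$\textstyle\varepsilon\sum'\big(|g|-\nu\cdot g+|g|(1-|z|)\big)\le2\varepsilon m\delta^2 .$$
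This proves (4.3).

By (4.2), $[H]\le C\varepsilon^2[\nabla U]$. Together with $[\nabla U]\le m+[H]$, this gives (4.4).

Let $T=[P\nabla U]$. Applying (4.2) to $Pp_j$ gives $[q_{j,\nu}(\partial_\nu)U]\le C(m\delta+T)$. Uniform balance then yields
$$[\tilde q(\partial_\nu)U]\le C(m\delta+T).$$
Since $P\rho(\zeta\nu)=\zeta\tilde q(\zeta)$, applying (4.2) to $P\rho$ gives $[PH]\le C\varepsilon(m\delta+T)$. Finally,
$$T\le[P\bar G]+[PH]\le Cm\delta+C\varepsilon T,$$
so $T\le Cm\delta$, and (4.5) follows. □

### 4.3 The main inequality

The component of $H$ along $\nu$ need not be small when $\delta$ is small. The next lemma shows that its contribution is small after integration.

**Lemma 7** *For small $\varepsilon$, we have $\left|\int z\cdot H\right|\le C\varepsilon\int m\delta^2$.*

*Proof* Write $\rho=\sum_{i,l}\xi_i\xi_l\rho_{il}$, where the $\rho_{il}$ are entire, have real coefficients and vanish at $0$. Put $V_{il}=\rho_{il}(\partial)U$. By Lemma 6,
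$$|V_{il}|\le Cm,\qquad|\nabla V_{il}|\le C\varepsilon m,\qquad|\partial_aV_{il}-\nu_a\partial_\nu V_{il}|=|\rho_{il}(\partial)(P\nabla U)_a|\le C\varepsilon m\delta . \tag{4.6}$$
Since $m$ is rapidly decreasing or periodic, integration by parts produces no boundary terms, and
$$\int z\cdot H=-\sum_{i,l}\int\partial_iz\cdot\partial_lV_{il}. \tag{4.7}$$
Introduce
$$N_{il}=\sum_{a=1}^d z_lz_a\big(\partial_iz\cdot\partial_aV_{il}-\partial_az\cdot\partial_iV_{il}\big).$$
When the derivatives are moved off $V_{il}$, the second derivatives of $z$ cancel. Hence
$$\Big|\int N_{il}\Big|\le C\int|\nabla z|^2|V_{il}|\le C\varepsilon^2\int m\delta^2 . \tag{4.8}$$
At the point $x$ we have $z_lz_a=(1-\delta^2)\nu_l\nu_a$. So (4.3) and (4.6) give
$$\sum_{i,l}\big(\partial_iz\cdot\partial_lV_{il}-N_{il}\big)=\partial_\nu z\cdot W+O(\varepsilon^2m\delta^2),\qquad W=\sum_{i,l}\nu_i\nu_l\,\partial_\nu V_{il}. \tag{4.9}$$

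Now $W=f(\partial)U$, where $f(\xi)=(\nu\cdot\xi)\sum_{i,l}\nu_i\nu_l\rho_{il}(\xi)$. This symbol vanishes to second order and satisfies $Pf(\zeta\nu)=\tilde q(\zeta)$. By (4.2) and Lemma 6, $|W|\le C\varepsilon m$ and $|PW|\le Cm\delta$. Therefore
$$|\partial_\nu z\cdot W|\le|\partial_\nu z|\,|PW|+|\nu\cdot\partial_\nu z|\,|W|\le C\varepsilon m\delta^2 .$$
The left side of (4.9) does not involve $\nu$, and we have bounded it by $C\varepsilon m\delta^2$ at every point. Integrating and using (4.7) and (4.8) completes the proof. □

**Theorem 2** *Let $J$ be uniformly balanced. If $\varepsilon$ is small enough, the kernel of Lemma 5 satisfies $\mathrm{TV}(R_\mu u)\le J(u)$ for all finitely supported $u$ and all periodic $u$.*

*Proof* If $J(u)=0$, then $\nabla U=0$ by (4.4). Otherwise put $m'=m-z\cdot H$, which lies in $[m/2,3m/2]$. Since $\nabla U=mz-H$, Lemma 6 gives
$$|\nabla U|^2-m'^2=-m^2\delta^2+|PH|^2+\delta^2(\nu\cdot H)^2\le-\tfrac34m^2\delta^2 .$$
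Consequently,
$$|\nabla U|\le m'+\frac{|\nabla U|^2-m'^2}{2m'}\le m-z\cdot H-\tfrac14m\delta^2 .$$
Integrating and applying Lemma 7, we obtain
$$\mathrm{TV}(R_\mu u)\le J(u)-\Big(\frac14-C\varepsilon\Big)\int m\delta^2 .\qquad\square$$

Combining Theorems 1 and 2 with Lemma 1 gives the following criteria.

**Corollary 2** *(a) A nondegenerate scheme has a diminishing kernel if and only if it satisfies (2.3).*

*(b) A scheme made of one-sided gradients $\nabla_{\sigma^j}$ has a diminishing kernel if and only if $\sum_j\theta_j\sigma^j=0$.*

*In particular, $J_\pm$ has a diminishing kernel in every dimension $d\ge2$. By Corollary 1, two is the least possible number of gradients.*

*Remark 1* We do not know an exact criterion for schemes that are balanced but not uniformly balanced. Nor do we know whether $J_\pm$ has a compactly supported diminishing kernel when $d\ge3$.

### 4.4 Application to the ROF model

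Consider (1.1) on the unit torus in dimension $d$, and let $h=1/N$. Let $f_h$ be the array of the means of $f$ over the pixels. For $N$-periodic $u$, define
$$E_h(u)=h^{d-1}J_\pm(u)+\frac{h^d}{2\lambda}\sum_k|u(k)-f_h(k)|^2,$$
with sums over one period. Fix a kernel $\mu$ given by Theorem 2 for $J_\pm$. The following is a counterpart of [9, Lemma 8] in every dimension.

**Corollary 3** *Let $f\in BV\cap L^\infty$, let $u_h$ minimize $E_h$, and put $U_h(x)=R_\mu u_h(x/h)$. Then*
$$\min E\le E(U_h)\le\min E_h+\frac{Ch}{\lambda}\|f\|_\infty\mathrm{TV}(f),$$
*where $C$ depends only on $d$ and $\mu$.*

*Proof* Truncation does not increase any difference, so $|u_h|\le\|f\|_\infty$, and then $|U_h|\le\|f\|_\infty$. Moreover, $h^{d-1}J_\pm(u_h)\le E_h(f_h)\le C\,\mathrm{TV}(f)$.

Identify arrays with piecewise constant functions. The lattice translates of $\mu$ sum to one and decrease rapidly, and $\sum_k|u(k+a)-u(k)|\le C|a|J_\pm(u)$. Together with the Poincaré inequality on each pixel, this gives
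$$\|U_h-u_h\|_1+\|f-f_h\|_1\le Ch\,\mathrm{TV}(f).$$
Hence $\|U_h-f\|_2^2\le\|u_h-f_h\|_2^2+Ch\|f\|_\infty\mathrm{TV}(f)$. Finally, $\mathrm{TV}(U_h)\le h^{d-1}J_\pm(u_h)$ by Theorem 2. □

## 5 The case of equality

In this section we determine the exact kernels of schemes with two gradients. We use the injectivity of the cosine transform: a finite even measure $\omega$ on a Euclidean unit sphere is determined by the function $u\mapsto\int|u\cdot y|\,d\omega(y)$ (see [12, Section 3.5]).

**Lemma 8** *Let $\phi$ be exact for $J$. Then $\phi$ is Lipschitz, and there are measurable labels $j(x)\in\{1,\dots,n\}$ and $k(x)\in\mathbb Z^d$ such that*
$$\nabla R_\phi u(x)=D_{j(x)}u(k(x))\qquad\text{for a.e. }x\text{ and all }u:\mathbb Z^d\to\mathbb C. \tag{5.1}$$
*The functions $j(x)$ and $k(x)-x$ are bounded and $\mathbb Z^d$-periodic.*

*Proof* Let $\sigma=\sum_k|\nabla\phi(\cdot-k)|$, a locally finite measure, and write $\nabla R_\phi u=(A(x)u)\,\sigma$. For $\sigma$-a.e. $x$, the linear map $A(x)$ is nonzero and involves only pixels within a fixed distance of $x$.

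Restrict $u$ to a finite box $\Lambda$, and use the formula $|y|=c\int_{S^{d-1}}|e\cdot y|\,de$. It represents $\mathrm{TV}(R_\phi u)$ as the cosine transform of a measure on the unit sphere of $\mathbb R^\Lambda$. This measure is the image of $c\,|A(x)^Te|\,de\,d\sigma(x)$ under normalization of $A(x)^Te$. In the same way, $J(u)$ is the cosine transform of a measure carried by the row spaces of the finitely many nonzero maps $u\mapsto D_ju(k)$.

The two measures coincide. So for $\sigma$-a.e. $x$, one of these row spaces contains $A(x)^Te$ for a set of $e$ of positive measure, and hence for all $e$.

Now let $\Lambda$ run through boxes exhausting $\mathbb Z^d$. The stencil of the selected map contains a pixel near $x$, so it lies in $\Lambda$ once $\Lambda$ is large. Thus
$$A(x)u=M(x)\,D_{j(x)}u(k(x))\qquad\text{for all }u,$$
with a matrix $M(x)\neq0$ and with $k(x)-x$ bounded.

Reproduction of slopes gives $M\sigma=I\,dx$. Hence $\sigma$ is equivalent to Lebesgue measure, (5.1) holds, and $\nabla\phi$ is bounded. The maps $u\mapsto D_ju(k)$ are distinct, so the labels are unique. This gives their measurability and the periodicity. □

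Let $\Delta$ be the type I triangulation of the plane, with vertices $\mathbb Z^2$ and edge directions $e_1$, $e_2$, $e_1-e_2$. For $\Gamma\in GL_2(\mathbb Z)$, let $S_\Gamma u$ be the continuous piecewise linear interpolant of $u$ on the three-direction mesh $\Gamma\Delta$.

**Theorem 3** *(a) A scheme with an exact kernel has at least $d$ gradients.*

*(b) Let $d=n=2$. A kernel $\phi$ is exact for $J$ if and only if there are $\Gamma\in GL_2(\mathbb Z)$, $x_0\in\mathbb R^2$ and a finitely supported $g:\mathbb Z^2\to\mathbb R$ with $\sum g=1$ such that, for all finitely supported $u$,*
$$R_\phi u=S_\Gamma(g*u)(\cdot-x_0),\qquad J(u)=\mathrm{TV}\big(S_\Gamma(g*u)\big). \tag{5.2}$$

*Proof* Formula (5.1) is (2.4) with $m_j$ the indicator function of $\{j(x)=j,\ k(x)=0\}$. So (a) follows from Lemma 2. In (b), (5.2) clearly implies exactness. We prove the converse in three steps.

*Step 1: rational directions.* Let $\mathcal D=\det(p_1,p_2)$. By Lemma 2, $\mathcal D\not\equiv0$. Since $p_j=\xi+O(|\xi|^2)$, we have $\mathcal D=O(|\xi|^3)$.

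Let $\xi\ne0$ be a small complex zero of $\mathcal D$. Then $p_j(\xi)=\lambda_jw$, with $w\in\mathbb C^2\setminus\{0\}$ and $\lambda_j\ne0$. Put
$$F(x)=\lambda_{j(x)}e^{k(x)\cdot\xi}.$$
By (5.1) applied to $u(k)=e^{k\cdot\xi}$, the field $Fw$ is a gradient, so $w_1\partial_2F-w_2\partial_1F=0$. The function $F$ takes countably many values, all nonzero. It is not constant, because $F(x+a)=e^{a\cdot\xi}F(x)$ for $a\in\mathbb Z^2$.

If $w$ were not a multiple of a real vector, the equation would be elliptic. Then $F$ would be continuous, hence constant. So $F$ is invariant along a real line $L$ orthogonal to $w$.

Suppose that $L$ has irrational slope. Translation by any element of the dense group $\mathbb Z^2+L$ multiplies $F$ by a constant. For small translations this constant is $1$, since a level set of positive measure overlaps its small translates. Again $F$ would be constant. Thus $L=\mathbb Rv$ for a primitive $v\in\mathbb Z^2$, and
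$$v\cdot\xi\in2\pi i\mathbb Z,\qquad v\cdot p_1(\xi)=v\cdot p_2(\xi)=0. \tag{5.3}$$

Each branch of $\{\mathcal D=0\}$ at the origin therefore lies in a countable union of complex lines, and hence in one of them. So, near $0$, $\mathcal D$ is a nonvanishing function times
$$\prod_i(v_i\cdot\xi)^{r_i},\qquad \sum_i r_i\ge3,$$
with pairwise nonparallel primitive vectors $v_i$. For all but countably many small $\xi$ on the line $v_i\cdot\xi=0$, the vector in (5.3) must be $\pm v_i$. Hence $v_i\cdot p_1$ and $v_i\cdot p_2$ vanish on that line.

*Step 2: strips.* We claim that $r_i=1$, and that there are $\gamma_i\in\mathbb R$ and $c_{i,1},c_{i,2}\in\mathbb Z$ with
$$\lfloor\det(v_i,x)-\gamma_i\rfloor=\det(v_i,k(x))+c_{i,j(x)}\qquad\text{a.e.} \tag{5.4}$$
The Euclidean norm plays no further role, so we may change coordinates by $SL_2(\mathbb Z)$ and assume $v_i=e_1$. In the variables $y_l=e^{\xi_l}$ we then have $p_j=((y_1-1)\alpha_j,\beta_j)$, with real Laurent polynomials $\alpha_j,\beta_j$. Put $a_j(y)=\alpha_j(1,y)$ and $b_j(y)=\beta_j(1,y)$. Then $a_j(1)=1$ and $b_j\not\equiv0$.

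Let $Z(x)=\sum_ky^{k_2}\phi(x-k)$, regarded as a Laurent polynomial in $y$. By (5.1) it depends only on $x_2$, and almost everywhere
$$Z'(x_2)=y^{k_2(x)}b_{j(x)},\qquad Z(x_2)=\int_0^1y^{k_2(x)}a_{j(x)}\,dx_1. \tag{5.5}$$
To obtain the second formula, integrate the first component of (5.1) for $u(k)=y_1^{k_1}y^{k_2}$ over $0<x_1<1$, divide by $y_1-1$, and let $y_1\to1$. The curve $x_2\mapsto Z(x_2)$ is continuous. It is also injective, because $\partial_yZ|_{y=1}=x_2+\text{const}$.

Suppose that $j$ is a.e. constant on almost every horizontal line. Then so is $k_2$, by (5.5). Hence $Z$ takes only countably many values outside a null set, which contradicts injectivity.

So both labels occur on a set of lines of positive measure, and (5.5) shows that $b_2/b_1$ is a power of $y$. After a lattice shift of $D_2$, which accounts for the constants $c_{i,j}$, we have $b_1=b_2$. Then $k_2(x)=\kappa(x_2)$ for some function $\kappa$, and $Z(x_2)$ lies on the segment $y^{\kappa(x_2)}[a_1,a_2]$. Injectivity forces $a_1\ne a_2$. Since $\mathcal D/(y_1-1)$ equals $b_1(a_1-a_2)$ at $y_1=1$, we get $r_i=1$.

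The segments $y^\kappa[a_1,a_2]$, $\kappa\in\mathbb Z$, are pairwise nonparallel, so any two share at most one point. Only finitely many of them occur for $x_2$ in a bounded interval. As $Z$ is continuous and injective, $\kappa$ agrees a.e. with a step function, and it jumps between any two given values at most once.

A jump of absolute size $r$ gives real numbers $s,s'$ with
$$a_1+s(a_2-a_1)=y^r\big(a_1+s'(a_2-a_1)\big),\qquad\text{that is,}\qquad\frac{a_1}{a_2-a_1}=\frac{s'y^r-s}{1-y^r}.$$
The rational function $a_1/(a_2-a_1)$ has a pole at $y=1$. So $s\ne s'$, and the degree of this function is $r$. All jumps therefore have the same absolute size. This size is $1$, because $\kappa(x_2+1)=\kappa(x_2)+1$.

A walk on $\mathbb Z$ with unit steps that never repeats an edge is monotone. Hence $\kappa(x_2)=\lfloor x_2-\gamma_i\rfloor$ for some $\gamma_i$, which proves (5.4).

*Step 3: counting cells.* Since every $r_i$ equals $1$, there are at least three directions $v_1,v_2,v_3$. The lines $\det(v_i,x)\in\gamma_i+\mathbb Z$, $i=1,2,3$, cut the plane into convex polygons. By (5.4), the label $(j(x),k(x))$ determines the polygon containing $x$. So there are at most two polygons modulo $\mathbb Z^2$.

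On the torus these lines form three closed geodesics, and the $i$th and $l$th meet in $|\det(v_i,v_l)|\ge1$ points. By Euler's formula, the number of faces is the number of double points plus twice the number of triple points. Without a triple point there would be at least three faces. So there is one triple point $x_0$ and no other crossing. Thus all three determinants are $\pm1$, and the arrangement is $x_0+\Gamma\Delta$ for some $\Gamma\in GL_2(\mathbb Z)$.

Modulo $\mathbb Z^2$ there are now two triangles and two labels, so each triangle carries a single label. By (5.1), $\phi$ is a continuous piecewise linear function on $x_0+\Gamma\Delta$. Setting $g(a)=\phi(x_0+a)$ gives $\sum g=\int\phi=1$ and (5.2). □

*Remark 2* The choice $\Gamma=I$, $x_0=0$, with $g$ the unit impulse, is the identity of [9]. By Theorem 3(a) and Corollary 2, $J_\pm$ has an exact kernel only for $d=2$, while it has a diminishing kernel for every $d\ge2$.
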